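\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathrm{Pr}}
\newcommand\diff{\,\mathrm{d}}
\newcommand\qhat{\hat{q}}
\newcommand\rhat{\hat{r}}
\newcommand\Fhat{\hat{F}}
\newcommand\muhat{\hat{\mu}}
\newcommand\alphaul{\underline{\alpha}}

\title{Optimal Error Estimates for Fokker-Planck Influence Prediction on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected number of active nodes in a propagation on a network of size $K$, called the influence, can be computed from a Fokker-Planck equation whose transition rates have to be estimated. Chow, Ye, Zha and Zhou bounded the relative error of this prediction with a prefactor $(1+\epsilon)^K-1$. They assumed that nodes do not recover and that the relative errors of the rates are both $O(\epsilon)$ and $O(\epsilon/t)$. We assume only that each rate is known within a factor $1+\delta$. Without recovery, we determine the best possible error constant for every $K$ and $\delta$. It does not depend on time, and for $\delta\le1$ the worst relative error has order $\delta\sqrt K+\delta^2K$. For large $K$ it is asymptotic to $0.6388\ldots\,\delta\sqrt K$ when $\delta\sqrt K\to0$, and to $K(\delta-\log(1+\delta))$ when $\delta\sqrt K\to\infty$. We also prove two estimates with recovery, again uniform in time. For a propagation started by self-activation, the best bound on the relative error is exactly $(1+\delta)^{2K}-1$. For an arbitrary source set and constant estimated rates, each rate contributes at most $e^{-1}K\log(1+\delta)$ to the absolute error, and the constant $e^{-1}$ is optimal.
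\end{abstract}

\section{Introduction}

News, product adoptions and infections spread along the edges of networks at random times. A basic quantity attached to such a process is its influence, the mean number of nodes that are active at a given time. It is the objective in influence maximization, and it is hard to evaluate because a network with $K$ nodes has $2^K$ activation patterns.

Chow, Ye, Zha and Zhou \cite{CYZZ} proposed to follow only the number of active nodes. The law of this number solves a system of $K+1$ linear differential equations, and the whole network enters through the coefficients. These coefficients can only be estimated, so the method is useful to the extent that the system tolerates errors in them. The error estimate of \cite{CYZZ} is exponential in $K$, demands more accurate coefficients as time grows, and excludes recovery. Its authors suggested, on numerical evidence, that the accuracy requirement could be relaxed. In this paper we remove its dependence on time, find the optimal dependence on $K$, and treat recovery.

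\subsection{Problem description}

Let $N(t)$ be the number of active nodes at time $t$, let $s=N(0)$ be the size of the source set, and put $\rho_k(t)=\pr(N(t)=k)$. The influence is $\mu(t)=\sum_kk\rho_k(t)$. The Fokker-Planck equation of \cite{CYZZ} is
\begin{equation}\label{eq:FPE}
\rho_k'=q_{k-1}\rho_{k-1}-(q_k+r_k)\rho_k+r_{k+1}\rho_{k+1},\qquad 0\le k\le K,
\end{equation}
with $q_{-1}=q_K=r_0=r_{K+1}=0$. Here $q_k(t)$ and $r_k(t)$ are the mean total rates of activation and of recovery, given $N(t)=k$.

In the \emph{exponential model}, an active node $i$ activates $j$ at rate $\alpha_{ij}$, an inactive node $i$ activates itself at rate $\beta_i$, and an active node $i$ recovers at rate $\gamma_i$. Even in this model $q_k$ and $r_k$ usually depend on time. We allow them to be any nonnegative locally integrable functions, so that other propagation models are covered too.

The prediction $\muhat(t)$ is obtained by solving \eqref{eq:FPE} with estimated rates $\qhat_k,\rhat_k$ and the same initial value. Fix $t>0$ and $\delta>0$, and write $\lambda=1+\delta$. Our hypothesis on the estimates is
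\begin{equation}\label{eq:H}
\lambda^{-1}q_k\le\qhat_k\le\lambda q_k,\qquad \lambda^{-1}r_k\le\rhat_k\le\lambda r_k\qquad\text{on $[0,t]$, for all $k$.}
\end{equation}
It is symmetric in the true and the estimated rates.

The result to be improved is \cite[Theorem 2]{CYZZ}. It assumes that $r_k=\rhat_k=0$, that $0<\alphaul\le q_k\le\bar q_k$, and that for some $\epsilon\in(0,1)$
\begin{equation}\label{eq:oldhyp}
\frac{|\qhat_k-q_k|}{q_k}\le\min\Big\{\frac{\log(1+\epsilon/2)}{\bar q_kt},\ \frac{\epsilon}{2+\epsilon}\Big\}\qquad\text{on }[0,t].
\end{equation}
(We state the hypothesis in the form in which the proof there uses it.) With $\bar q$ a common upper bound of the $q_k$, the conclusion is
\begin{equation}\label{eq:old}
\frac{|\muhat(t)-\mu(t)|}{\mu(t)}\le[(1+\epsilon)^K-1]\min\{1,c_K(t)e^{-\alphaul t}\},
\qquad c_K(t)=\frac1K\sum_{j=0}^{K-1}\frac{K-j}{j!}(\bar qt)^j.
\end{equation}

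Under \eqref{eq:H} we prove the following.
\begin{itemize}
\item Without recovery, the relative error is at most $R_{K-s}(\delta)-1$, where $R_n(\delta)$ is given by a one-dimensional recursion. For $s=0$ this is the exact worst case, for all $K$, $\delta$ and $t$ (Theorem \ref{thm:exact}). Theorem \ref{thm:size} gives the asymptotics of $R_n(\delta)$ and the explicit bound
\begin{equation}\label{eq:new}
\frac{|\muhat(t)-\mu(t)|}{\mu(t)}\le\min\Big\{\delta\sqrt K+\frac{\delta^2K}{2},\ (1+\delta)^{c_*\sqrt K+2}-1\Big\},\qquad c_*=0.6388\ldots
\end{equation}
\item Without recovery and with $q_k\ge\alphaul$, the error decays exponentially for every fixed $\delta$, and we find its exact worst case for large $t$ (Theorem \ref{thm:late}). Under \eqref{eq:oldhyp}, both terms of \eqref{eq:old} are improved (Corollary \ref{cor:compare}).
\item With recovery, there are sharp bounds independent of time in two situations: when the exponential model starts from $s=0$ (Theorem \ref{thm:mono}), and when the estimated rates are constant, as are those computed in \cite{CYZZ} (Theorem \ref{thm:const}).
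\end{itemize}
For example, with $K=1024$ and rate errors of one percent, the prefactor in \eqref{eq:old} exceeds $6\times10^8$, while \eqref{eq:new} gives less than $0.26$ at all times.

\subsection{Related Work}

Reductions of network dynamics by lumping are studied in \cite{WTS}, and error bounds for aggregated Markov chains in \cite{HTZ}. These works concern the choice and the quality of a reduced model. Our question is how a given relative error in the reduced rates affects the output. Perturbation bounds for continuous-time chains, including inhomogeneous birth-death chains, are surveyed in \cite{ZKS}. Those that are uniform in time involve absolute errors in the generator and a rate of convergence to equilibrium. Our uniform bounds involve neither.

The closest general tools are information inequalities on path space \cite{DKPP}, and the kinetic uncertainty relations of statistical physics \cite{DB,ZL}. They control the response of an observable by the expected number of jumps. Without recovery this number is at most $K$, and they can be used to derive an upper bound of order $\delta\sqrt K$ for small $\delta$. The upper bound in Theorem \ref{thm:size}(a) is of this kind. It has leading constant $1$ in place of $c_*$. The exact worst case and the matching lower bounds come from a different argument, a reduction to optimal stopping. With recovery the expected number of jumps can be unbounded, and the path-space bounds then grow with $t$.

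For \emph{stationary} distributions, bounds in terms of relative errors are well known. O'Cinneide \cite{OC} proved an entrywise bound with an exponent linear in the number of states, and bounds on the response to a single rate are given in \cite{OGH}. Theorems \ref{thm:mono} and \ref{thm:const} are counterparts for birth-death chains at finite times, for which we know of no earlier source.

We borrow several classical ideas. The lower bound in Theorem \ref{thm:size}(a) uses Wald's one-sided sequential test \cite{Wald}. The constant $c_*$ and the function $f$ of the Appendix come from optimal stopping of the integral of Brownian motion, a problem that also describes American options near maturity \cite{LV}. The auxiliary chain in Lemma \ref{lem:single} is the Siegmund dual \cite{Sieg}. The last example of Section \ref{sec:examples} adapts an amplification device from the coin problem \cite{BV}.

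\section{Error Analysis}

We first record a comparison principle for \eqref{eq:FPE}. We then treat propagation without recovery, and finally propagation with recovery.

\subsection{The Fokker-Planck equation of the tail probabilities}

Let $F_k=\sum_{l\ge k}\rho_l$, so that $F_0=1$, $F_{K+1}=0$ and $\mu=\sum_{k=1}^KF_k$. Define $\Fhat_k$ likewise. Summing \eqref{eq:FPE} gives
\begin{equation}\label{eq:tail}
F_k'=q_{k-1}(F_{k-1}-F_k)-r_k(F_k-F_{k+1}),\qquad 1\le k\le K.
\end{equation}
Let $B$ be the $K\times K$ matrix of this system. Its nonzero entries are among $B_{k,k-1}=q_{k-1}$, $B_{k,k+1}=r_k$ and $B_{k,k}=-q_{k-1}-r_k$. Differential relations are understood almost everywhere.

\begin{lemma}\label{lem:compare}
Let $Z_0,\dots,Z_{K+1}$ be absolutely continuous on $[0,t]$, with $Z_0\ge1$ and $Z_{K+1}\ge0$. Suppose that, for $1\le k\le K$,
\[
Z_k(0)\ge F_k(0),\qquad Z_k'\ge q_{k-1}(Z_{k-1}-Z_k)-r_k(Z_k-Z_{k+1}).
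\]
Then $Z_k\ge F_k$ on $[0,t]$. The same holds with all these inequalities reversed. In particular, raising the $q_k$ and lowering the $r_k$ can only raise the $F_k$.
\end{lemma}

\begin{proof}
The vector $Y=(Z_k-F_k)_{k=1}^K$ satisfies $Y'\ge BY$ and $Y(0)\ge0$. The off-diagonal entries of $B$ are nonnegative, so the propagator of $Y'=BY$ is a nonnegative matrix. Variation of constants gives $Y\ge0$. The reversed case is the same. For the last assertion, take for $Z$ the tails of the modified equation and use $Z_{k-1}\ge Z_k\ge Z_{k+1}$.
\end{proof}

\subsection{Error estimate without recovery}

In this subsection $r_k=\rhat_k=0$ and $n=K-s\ge1$. Only the rates with $s\le k<K$ play a role. Let $X_1,X_2,\dots$ be independent exponential variables of mean one, and put
\[
\Gamma_j=X_1+\dots+X_j,\qquad M_j=j-\Gamma_j,\qquad L_j=\lambda^je^{-\delta\Gamma_j}.
\]
Then $L_j$ is the density of the law of $(X_1/\lambda,\dots,X_j/\lambda)$ with respect to that of $(X_1,\dots,X_j)$. In particular $(L_j)$ is a martingale with $L_0=1$.

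Call a sequence of events $A_1\supseteq\dots\supseteq A_n$ \emph{admissible} if each $A_j$ is determined by $X_1,\dots,X_j$. Write $\ex[Y;A]=\ex[Y\mathbf 1_A]$, and define
\begin{equation}\label{eq:R}
R_n(\delta)=\sup\frac{\sum_{j=1}^n\ex[L_j;A_j]}{\sum_{j=1}^n\pr(A_j)},\qquad
\kappa_n=\sup\frac{\sum_{j=1}^n\ex[M_j;A_j]}{\sum_{j=1}^n\pr(A_j)},
\end{equation}
where both suprema run over admissible sequences with $\pr(A_1)>0$. Taking every $A_j$ to be the sure event shows that $R_n(\delta)\ge1$.

\begin{lemma}\label{lem:rep}
For any rates $q_k$ there is an admissible sequence such that $F_{s+j}(t)=\pr(A_j)$ and, under \eqref{eq:H},
\[
\Fhat_{s+j}(t)\le\ex[L_j;A_j],\qquad 1\le j\le n.
\]
Equality holds if $\qhat_k=\lambda q_k$ for all $k$. Every sequence of the form $A_j=\{\Gamma_i<d_i\text{ for all }i\le j\}$, with real $d_i$, arises in this way from bounded rates, up to null sets.
\end{lemma}

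\begin{proof}
Set $T_0=0$ and
\[
T_j=\inf\Big\{v\ge T_{j-1}:\int_{T_{j-1}}^vq_{s+j-1}(u)\diff u\ge X_j\Big\},\qquad\inf\emptyset=\infty.
\]
These are the jump times of the pure birth chain with forward equation \eqref{eq:FPE}. So the events $A_j=\{T_j\le t\}$ form an admissible sequence and have probabilities $F_{s+j}(t)$. Multiplying all rates by $\lambda$ has the same effect as dividing all $X_i$ by $\lambda$. This proves the case of equality, and the inequality follows from Lemma \ref{lem:compare}.

Given the $d_i$, choose $a>0$ with $at\ge\max_id_i$ and let $q_{s+i-1}(u)=a\mathbf 1\{au<d_i\}$. Almost surely, $T_j=\Gamma_j/a\le t$ if $\Gamma_i<d_i$ for all $i\le j$, and $T_j=\infty$ otherwise.
\end{proof}

The worst case is therefore the value of a stopping problem. To solve it, define functions on $[0,\infty)$ by
\begin{equation}\label{eq:W}
W_0=0,\qquad W_j(x)=\big(x-1+\ex W_{j-1}(xL_1)\big)_+ .
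\end{equation}
By induction, the expression in parentheses is continuous and strictly increasing, equals $-1$ at $x=0$, and is nonnegative at $x=1$. Let $x_j\in(0,1]$ be its zero. Thus $W_j(x)>0$ exactly when $x>x_j$.

\begin{theorem}\label{thm:exact}
Suppose that there is no recovery and that \eqref{eq:H} holds. Then
\begin{equation}\label{eq:exact}
R_n(\delta)^{-1}\,(\mu(t)-s)\le\muhat(t)-s\le R_n(\delta)\,(\mu(t)-s),
\end{equation}
and hence $|\muhat(t)-\mu(t)|\le(R_n(\delta)-1)\,\mu(t)$. The constant is given by
\[
R_n(\delta)=(1+\delta)/x_n.
\]
For every $n$, $\delta$ and $t$ it is the smallest constant for which \eqref{eq:exact} holds, even among rates that are bounded and bounded away from zero.
\end{theorem}

\begin{proof}
Summing Lemma \ref{lem:rep} over $j$ gives the upper bound in \eqref{eq:exact}. The lower bound follows from the symmetry of \eqref{eq:H}. The bound on $|\muhat-\mu|$ follows because $1-1/R\le R-1$ for $R>0$.

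Fix $R>0$. We claim that every admissible sequence satisfies
\begin{equation}\label{eq:DP}
\sum_{i=j}^n\ex[L_i/R-1;A_i]\le\ex[W_{n-j+1}(L_j/R);A_j],\qquad 1\le j\le n.
\end{equation}
For $j=n$ this holds because $W_1(x)=(x-1)_+$. Suppose it holds for $j+1$. Since $A_{j+1}\subseteq A_j$ and $W_{n-j}\ge0$, the left side of \eqref{eq:DP} is at most
\[
\ex\big[L_j/R-1+W_{n-j}(L_{j+1}/R);A_j\big].
\]
The ratio $L_{j+1}/L_j$ is independent of $X_1,\dots,X_j$ and has the law of $L_1$. Conditioning and using \eqref{eq:W} gives \eqref{eq:DP}.

Both steps are equalities for the sequence
\begin{equation}\label{eq:opt}
A_j=\{L_i>Rx_{n-i+1}\text{ for all }i\le j\}.
\end{equation}
Indeed, $W_{n-j}(L_{j+1}/R)$ vanishes on $A_j\setminus A_{j+1}$, and $W_{n-j+1}(L_j/R)$ is positive on $A_j$. Hence the maximum of $\sum_{j}\ex[L_j/R-1;A_j]$ is $\ex W_n(L_1/R)$, and \eqref{eq:opt} attains it. The essential supremum of $L_1$ is $\lambda$, so this maximum is positive exactly when $R<\lambda/x_n$. This proves the formula for $R_n(\delta)$.

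The sequence \eqref{eq:opt} has the form described in Lemma \ref{lem:rep}. So for each $R<R_n(\delta)$ there are bounded rates for which $\qhat=\lambda q$ gives $\muhat(t)-s>R(\mu(t)-s)$. Solutions of \eqref{eq:FPE} depend continuously on the rates. The strict inequality therefore persists when a small positive constant is added to each $q_k$, with $\qhat=\lambda q$ maintained.
\end{proof}

We next determine the size of $R_n(\delta)$. Let $\psi(x)=x-1-\log x$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $c_*=0.6388\ldots$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:cstar}
c^3\Phi(c)=(1-c^2)\varphi(c).
\end{equation}
Proposition \ref{prop:kappa} in the Appendix shows that $\kappa_n\ge1$ and $|\kappa_n-c_*\sqrt n|\le2$ for every $n$.

\begin{theorem}\label{thm:size}
For all $n\ge1$ and $\delta>0$, the constant $R=R_n(\delta)$ satisfies
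\begin{enumerate}
\item[(a)] $\psi(R)\le n\psi(\lambda)\le R$, and consequently $R\le1+\delta\sqrt n+n\delta^2/2$;
\item[(b)] $1+\kappa_n\delta-n\delta^2/2\le R\le(1+\delta)^{\kappa_n}$.
\end{enumerate}
Hence $R-1\sim c_*\delta\sqrt n$ if $n\to\infty$ and $\delta\sqrt n\to0$, and $R\sim n\psi(\lambda)$ if $\delta\sqrt n\to\infty$. For $\delta\le1$, the ratio of $R-1$ to $\delta\sqrt n+n\delta^2$ lies between two positive absolute constants.
\end{theorem}

\begin{proof}
\emph{Upper bound in (a).} The function $\psi_+(x)=\psi(\max\{x,1\})$ is convex and nondecreasing. We claim that
\begin{equation}\label{eq:psi}
\ex\big(\psi_+(xL_1)-\psi(\lambda)\big)_+=\psi_+(x),\qquad x>0.
\end{equation}
For $x\le1$ both sides vanish, since $L_1\le\lambda$. Let $x>1$. From $\ex L_1=1$ and $\ex\log L_1=-\psi(\lambda)$ we get $\ex\psi(L_1)=\psi(\lambda)$ and $\ex[\psi(xL_1)-\psi(\lambda)]=\psi(x)$. By the lack of memory of $X_1$, the law of $xL_1$ given $xL_1\le\lambda$ is that of $L_1$. So this event contributes zero to the last expectation. Its complement contributes the left side of \eqref{eq:psi}, which proves the claim.

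Take an admissible sequence, let $A_0$ be the sure event, and put $m=\sum_{j=1}^n\pr(A_j)$. By \eqref{eq:psi} and $A_j\subseteq A_{j-1}$,
\[
\ex[\psi_+(L_j)-\psi(\lambda);A_j]\le\ex[\psi_+(L_{j-1});A_{j-1}].
\]
Iterating gives $\ex[\psi_+(L_j);A_j]\le m\psi(\lambda)$ for each $j$. By Jensen's inequality,
\[
\psi_+\Big(\frac1m\sum_{j=1}^n\ex[L_j;A_j]\Big)\le\frac1m\sum_{j=1}^n\ex[\psi_+(L_j);A_j]\le n\psi(\lambda).
\]
Thus $\psi(R)\le n\psi(\lambda)$. With $z=\delta\sqrt n$ we have $n\psi(\lambda)\le z^2/2\le\psi(1+z+z^2/2)$, and so $R\le1+z+z^2/2$.

\emph{Lower bound in (a).} Fix $y>0$, let $\tau=\min\{j\ge1:L_j\le\lambda e^{-y}\}$, and take $A_j=\{\tau>j\}$. The random walk $\log L_j$ has drift $-\psi(\lambda)<0$, so $\ex\tau<\infty$. On $\{\tau\ge j\}$ we have $L_{j-1}>e^{-y}$. By lack of memory, $L_\tau$ therefore has the law of $e^{-y}L_1$. Wald's identity gives $\psi(\lambda)\ex\tau=y+\psi(\lambda)$, whence
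\[
\sum_{j=1}^n\pr(A_j)\le\ex\tau-1=\frac{y}{\psi(\lambda)}.
\]
By optional stopping, $\ex[L_j;A_j]=1-\ex[L_\tau;\tau\le j]\ge1-e^{-y}$. Hence $R\ge n\psi(\lambda)(1-e^{-y})/y$, and we let $y\to0$.

\emph{Part (b).} For the lower bound, insert in \eqref{eq:R} the inequality
\[
L_j\ge1+\log L_j=1+\delta M_j-j\psi(\lambda)\ge1+\delta M_j-n\delta^2/2 .
\]
For the upper bound, fix an admissible sequence. Let $\pr_v$ be the law under which the $X_i$ are independent exponentials of rate $v$, and put
\[
m(v)=\sum_j\pr_v(A_j)=\sum_j\ex[v^je^{-(v-1)\Gamma_j};A_j].
\]
Then $vm'(v)=\sum_j\ex_v[j-v\Gamma_j;A_j]$. Under $\pr_v$ the variables $vX_i$ are exponential of mean one, so $vm'(v)\le\kappa_nm(v)$ by the definition of $\kappa_n$. Integrating gives $m(\lambda)\le\lambda^{\kappa_n}m(1)$.

\emph{Consequences.} The first asymptotic formula follows from (b) and Proposition \ref{prop:kappa}. The second follows from (a), because $n\psi(\lambda)\to\infty$ and $\psi(x)/x\to1$ as $x\to\infty$. For the last assertion only a lower bound is still needed. Proposition \ref{prop:kappa} implies $\kappa_n\ge\sqrt n/5$, so (b) gives $R-1\ge z/10$ for $z\le1/5$. By Theorem \ref{thm:exact}, $R$ is nondecreasing in $\delta$, so $R-1\ge1/50$ for $z\ge1/5$. Finally, $\psi(\lambda)\ge\delta^2/4$ for $\delta\le1$, so $R-1\ge z^2/4-1$. These three bounds cover small, intermediate and large $z$.
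\end{proof}

Theorems \ref{thm:exact} and \ref{thm:size} give \eqref{eq:new}. They show that a relative error $\eta\le1$ in the influence is guaranteed at all times by rate errors of order $\eta/\sqrt K$, and that this order is necessary. The next theorem describes the decay of the error when the rates are bounded below.

\begin{theorem}\label{thm:late}
Suppose that there is no recovery, that \eqref{eq:H} holds, and that $q_k\ge\alphaul>0$ for $s\le k<K$. If $\alphaul t\ge\lambda n$, then
\[
|\muhat(t)-\mu(t)|\le\int_{\alphaul t/\lambda}^{\alphaul t}e^{-x}\sum_{j=0}^{n-1}\frac{x^j}{j!}\diff x .
\]
Equality holds for $q_k\equiv\alphaul$ and $\qhat_k\equiv\alphaul/\lambda$.
\end{theorem}

\begin{proof}
Let $G_j$ be the distribution function of $\Gamma_j$, and write $F_{s+j}(t)=G_j(a)$ and $\Fhat_{s+j}(t)=G_j(b)$. Both $a$ and $b$ are finite, because the rates are integrable on $[0,t]$. Lemma \ref{lem:compare} gives $a\ge\alphaul t$. Since $L_j$ is a decreasing function of $\Gamma_j$, Lemma \ref{lem:rep} and the Neyman-Pearson lemma give
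\[
G_j(b)\le\ex[L_j;A_j]\le\ex[L_j;\Gamma_j\le a]=G_j(\lambda a).
\]
So $b\le\lambda a$, and by symmetry $a\le\lambda b$. With $u=\min\{a,b\}\ge\alphaul t/\lambda\ge j$ we obtain
\[
|\Fhat_{s+j}(t)-F_{s+j}(t)|\le G_j(\lambda u)-G_j(u)=\int_1^\lambda\frac{(vu)^je^{-vu}}{(j-1)!}\,\frac{\mathrm dv}{v}.
\]
The integrand is decreasing in $u$ for $u\ge j$, so we may replace $u$ by $\alphaul t/\lambda$. Summing over $j$ gives the bound. For the stated constant rates, $a=\alphaul t$ and $b=\alphaul t/\lambda$ for every $j$, which gives equality.
\end{proof}

Thus the error is $O(e^{-ct})$ whenever $\delta<(\alphaul-c)/c$, and this threshold cannot be raised. For the same decay, \cite[Corollary 1]{CYZZ} asks for relative rate errors that are eventually below $(\alphaul-c)/(K\bar q_k)$. We close this subsection with a direct comparison under the hypothesis of \cite{CYZZ}.

\begin{corollary}\label{cor:compare}
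Suppose that there is no recovery, and that $0<\alphaul\le q_k\le\bar q_k$ and \eqref{eq:oldhyp} hold for $s\le k<K$. Then
\[
\frac{|\muhat(t)-\mu(t)|}{\mu(t)}\le\min\Big\{\frac{\epsilon\sqrt K}{2}+\frac{\epsilon^2K}{8},\ \frac{\epsilon\,e^{-\alphaul t}}{2\mu(t)}\sum_{j=0}^{n-1}\frac{n-j}{j!}(\alphaul t)^j\Big\}.
\]
If $\mu(t)\ge1$, in particular if the source set is nonempty, this is smaller than the bound \eqref{eq:old}.
\end{corollary}

\begin{proof}
Condition \eqref{eq:oldhyp} implies \eqref{eq:H} with $\delta=\epsilon/2$, so the first bound follows from \eqref{eq:new}.

For the second, let $\eta(u)=\int_0^u\max_k|\qhat_k-q_k|$, so that $e^{\eta(t)}\le1+\epsilon/2$. Put $Z_k=1-e^{-\eta}(1-F_k)$. Since $1-F_k\ge\rho_{k-1}$,
\[
Z_k'=e^{-\eta}\big[\eta'(1-F_k)+q_{k-1}\rho_{k-1}\big]\ge\qhat_{k-1}(Z_{k-1}-Z_k).
\]
Lemma \ref{lem:compare} gives $\Fhat_k\le Z_k$, and summing over $k$ gives $K-\muhat\ge e^{-\eta}(K-\mu)$. The same holds with $\mu$ and $\muhat$ exchanged. Hence $|\muhat-\mu|\le\frac\epsilon2(K-\mu)$ at time $t$. Comparison with the constant rates $\alphaul$ gives $K-\mu(t)\le e^{-\alphaul t}\sum_{j<n}(n-j)(\alphaul t)^j/j!$, which proves the second bound.

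If $\mu(t)\ge1$, the two terms are at most $\frac58K\epsilon$ and $\frac12K\epsilon\,c_K(t)e^{-\alphaul t}$. It remains to note that $K\epsilon\le(1+\epsilon)^K-1$.
\end{proof}

\subsection{Error estimate with recovery}

When nodes recover, a rate can be used arbitrarily often, and \eqref{eq:H} alone gives no useful bound that is uniform in time (see Section \ref{sec:examples}). We show that either of two natural conditions restores such a bound.

Call a solution of \eqref{eq:FPE} \emph{increasing} if every $F_k$ is nondecreasing in time. For $s=0$, the initial condition chosen for the error analysis in \cite{CYZZ}, this holds in two cases.
\begin{itemize}
\item It holds in the exponential model on any network. The graphical construction of the process preserves inclusion of active sets \cite{Lig}. The state at time $u+h$ is obtained by running the process for time $u$ from the state at time $h$, and that state contains the empty set.
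\item It holds whenever the rates in \eqref{eq:FPE} are constant, by Lemma \ref{lem:compare} with $Z_k(u)=F_k(u+h)$.
\end{itemize}

\begin{theorem}\label{thm:mono}
Suppose that \eqref{eq:H} holds, with recovery allowed. If the true solution is increasing, then
\begin{equation}\label{eq:tilt}
\ex\big[N(t)\lambda^{-2N(t)}\big]\le\muhat(t)\le\ex\big[N(t)\lambda^{2N(t)}\big].
\end{equation}
If either the true or the estimated solution is increasing, then
\begin{equation}\label{eq:mono}
|\muhat(t)-\mu(t)|\le\big[(1+\delta)^{2K}-1\big]\,\mu(t).
\end{equation}
\end{theorem}

\begin{proof}
Assume that $F_k'\ge0$ for all $k$. For $\theta>0$ put
\[
Z_k=\sum_{l\ge k}\theta^l\rho_l=\theta^kF_k+\sum_{l>k}(\theta^l-\theta^{l-1})F_l .
\]
First let $\theta=\lambda^2$. Then $Z_0\ge1$, $Z_{K+1}=0$ and $Z_k(0)\ge F_k(0)$. By \eqref{eq:tail} and \eqref{eq:H},
\begin{align*}
Z_k'\ge\lambda^{2k}F_k'\ge\lambda^{2k-1}F_k'&=\lambda q_{k-1}\theta^{k-1}\rho_{k-1}-\lambda^{-1}r_k\theta^k\rho_k\\
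&\ge\qhat_{k-1}(Z_{k-1}-Z_k)-\rhat_k(Z_k-Z_{k+1}).
\end{align*}
So $\Fhat_k\le Z_k$ by Lemma \ref{lem:compare}. Replacing $\lambda$ by $\lambda^{-1}$ reverses each of these inequalities, so $\Fhat_k\ge Z_k$ for $\theta=\lambda^{-2}$. Summing over $k\ge1$ gives \eqref{eq:tilt}.

It follows that $\lambda^{-2K}\mu\le\muhat\le\lambda^{2K}\mu$. This conclusion is symmetric in the two solutions, so it holds if either is increasing. It implies \eqref{eq:mono}.
\end{proof}

For a nonempty source set the relative error may be unbounded: a single active node with recovery rate $1$, estimated as $1/\lambda$, has $\muhat(t)/\mu(t)=e^{t\delta/\lambda}$. We therefore bound the absolute error. The main step is that a single constant rate has only a bounded effect, however often it is used.

\begin{lemma}\label{lem:single}
Let the rates in \eqref{eq:FPE} be constant. For all $s$, $j$, $k$ and $t$,
\[
0\le q_j\frac{\partial F_k(t)}{\partial q_j}\le\frac1e,\qquad 0\le-r_j\frac{\partial F_k(t)}{\partial r_j}\le\frac1e .
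\]
\end{lemma}

\begin{proof}
The reflection $k\mapsto K-k$ of the state space exchanges the two statements, so we prove the first. We may assume $0\le j<K$ and $1\le k\le K$. By continuity we may also assume that $q_0,\dots,q_{K-1}$ and $r_1,\dots,r_K$ are positive.

Let $A$ be the generator of the birth-death chain \eqref{eq:FPE}, and put $P_u=e^{uA}$ and $\tilde P_u=e^{uB}$. Note that $B$ generates a birth-death chain on $\{1,\dots,K\}$ that is killed on leaving this set. Differentiating \eqref{eq:tail} shows that $D_k=q_j\,\partial F_k/\partial q_j$ solves
\[
D'(u)=BD(u)+q_jP_u(s,j)\,\mathbf e_{j+1},\qquad D(0)=0,
\]
where $\mathbf e_{j+1}$ is a coordinate vector. Hence
\[
D_k(t)=q_j\int_0^tP_u(s,j)\,\tilde P_{t-u}(k,j+1)\diff u\ge0 .
\]
Let $D^*$ be this function in the case $s=j$, $k=j+1$. Decompose $P_u(s,j)$ at the first visit to $j$, and $\tilde P_u(k,j+1)$ at the first visit to $j+1$. This writes $D_k$ as the convolution of $D^*$ with two measures of mass at most one. It therefore suffices to prove $D^*\le1/e$.

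We first bound the Laplace transform of $D^*$. Fix $z>0$, take $s=j$, and regard
\[
w=z\int_0^\infty e^{-zu}F_{j+1}(u)\diff u=z\sum_{l>j}(zI-A)^{-1}(j,l)\in[0,1]
\]
as a function of $q=q_j\ge0$. Only one row of $A$ depends on $q$. By Cramer's rule, $w=(a_0+a_1q)/(b_0+b_1q)$, where $b_0+b_1q=\det(zI-A)>0$ for all $q\ge0$. If $b_1=0$, then $w$ is affine and bounded, hence constant. Otherwise $b_0,b_1>0$ and
\[
q\frac{\partial w}{\partial q}=\big(w(\infty)-w(0)\big)\frac{b_0b_1q}{(b_0+b_1q)^2}\le\frac14 .
\]
In both cases
\begin{equation}\label{eq:quarter}
z\int_0^\infty e^{-zu}D^*(u)\diff u\le\frac14 .
\end{equation}

We now pass to a fixed time. Each of $A$ and $B$ is conjugate to a symmetric matrix by a diagonal matrix. By the spectral theorem, $P_u(j,j)$ and $\tilde P_u(j+1,j+1)$ are nonnegative combinations of exponentials $e^{-au}$ with $a\ge0$. So $D^*$ is a nonnegative combination of functions
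\[
h(u)=\frac{e^{-au}-e^{-bu}}{b-a},\qquad a,b\ge0,
\]
with the limiting interpretation when $a=b$. The Laplace transform of $h$ is $1/((z+a)(z+b))$. For $z=1/t$, Cauchy's mean value theorem gives an $x\ge0$ with
\[
\frac{h(t)}{z\int_0^\infty e^{-zu}h(u)\diff u}=\frac{e^{-at}-e^{-bt}}{(1+at)^{-1}-(1+bt)^{-1}}=(1+x)^2e^{-x}\le\frac4e .
\]
Together with \eqref{eq:quarter}, this gives $D^*(t)\le1/e$.
\end{proof}

\begin{theorem}\label{thm:const}
Let the estimated rates be constant, and let the source set be arbitrary. Suppose that the true rates, which may depend on time, satisfy
\[
e^{-a_k}\qhat_k\le q_k\le e^{a_k}\qhat_k,\qquad e^{-b_k}\rhat_k\le r_k\le e^{b_k}\rhat_k\qquad\text{on }[0,t],
\]
with $a_k,b_k\ge0$. Then
\[
\frac{|\muhat(t)-\mu(t)|}{K}\le\max_k|\Fhat_k(t)-F_k(t)|\le\frac1e\Big(\sum_{k=0}^{K-1}a_k+\sum_{k=1}^Kb_k\Big).
\]
In particular, if \eqref{eq:H} holds and $J\le2K$ of the estimated rates are nonzero, then
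\begin{equation}\label{eq:const}
|\muhat(t)-\mu(t)|\le e^{-1}KJ\log(1+\delta).
\end{equation}
\end{theorem}

\begin{proof}
For $\theta\in[-1,1]$, let $F^\theta$ solve \eqref{eq:tail} with the constant rates $e^{\theta a_k}\qhat_k$ and $e^{-\theta b_k}\rhat_k$. Then $F^0=\Fhat$, and $F^{-1}_k\le F_k\le F^1_k$ by Lemma \ref{lem:compare}. By Lemma \ref{lem:single} and the chain rule,
\[
0\le\partial_\theta F_k^\theta(t)\le e^{-1}\Big(\sum_ja_j+\sum_jb_j\Big).
\]
Integrating over $[-1,0]$ and over $[0,1]$ gives the bound on the tails, and summing over $k$ gives the bound on the influence. For \eqref{eq:const}, take $a_k$ and $b_k$ equal to $\log\lambda$ for the nonzero rates and to $0$ for the others.
\end{proof}

\section{Examples on networks}\label{sec:examples}

The extremal rates in Theorem \ref{thm:exact} describe a directed path whose edges stop transmitting at prescribed times. The first three examples below stay within the exponential model. In all three the true rates $q_k,r_k$ are constant, and we take $\qhat_k=\lambda q_k$ and $\rhat_k=r_k/\lambda$.

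\medskip
\textit{The order $\delta\sqrt K$ occurs in the exponential model.}
Take a directed path with $n=2l$ edges, started from its first node, without self-activation or recovery. The first $l$ edges have rate $1$ and the others have rate $\alpha$. Let $t=l$ and $\delta\sqrt n\le1$. As $\alpha\to\infty$, the activation times of the last $l+1$ nodes converge in law to $\Gamma_l$. Since $\mu\le2l+1$ and $\Fhat_k\ge F_k$ for all $k$, the limit of the relative error is at least
\[
\frac{G_l(\lambda l)-G_l(l)}2=\frac{l^le^{-l}}{2(l-1)!}\int_1^\lambda e^{-l\psi(v)}\frac{\mathrm dv}{v}
\ge\frac{\sqrt l}{2e}\,e^{-1/4}\,\delta\log2>\frac{\delta\sqrt n}{15}.
\]
Here we used $l!\le e\,l^{l+1/2}e^{-l}$, $l\psi(\lambda)\le1/4$ and $\log\lambda\ge\delta\log2$.

\medskip
\textit{The constant in \eqref{eq:mono} is optimal for all $K$ and $\delta$.}
Take the complete graph with edge rate $\alpha$, self-activation rate $\beta>0$, recovery rate $1$ and $s=0$. Then $q_k=(K-k)(\beta+\alpha k)$ and $r_k=k$. The stationary law is proportional to $\omega_k=\prod_{i<k}q_i/r_{i+1}$, and that of the estimated chain is proportional to $\lambda^{2k}\omega_k$. We have $\omega_0=1$. For $k\ge1$, the ratio $\omega_k/\beta$ tends to a positive constant times $\alpha^{k-1}$ as $\beta\to0$. Therefore
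\[
\lim_{\alpha\to\infty}\ \lim_{\beta\to0}\ \lim_{t\to\infty}\ \frac{\muhat(t)}{\mu(t)}=(1+\delta)^{2K}.
\]
So exponential dependence on $K$ is unavoidable once recovery is allowed.

\medskip
\textit{The constant $1/e$ in \eqref{eq:const} is optimal for all $K\ge2$.}
Take the same graph with $\beta=0$ and $s\ge1$, so that $J=2K-1$. Let $A_0$ be the generator restricted to $\{1,\dots,K\}$. Then $\det(-A_0)=r_1\cdots r_K$. As $\alpha\to\infty$, the matrix $A_0/\alpha$ tends to the pure birth generator with rates $k(K-k)$. This limit has a simple zero eigenvalue, whose spectral projection sends every probability vector to the point mass at $K$. Its other eigenvalues are at most $-1$.

Hence $A_0$ has one eigenvalue $-\theta$ with $\theta\sim r_1\cdots r_K/(q_1\cdots q_{K-1})$, and the remaining eigenvalues contribute $O(e^{-\alpha t/2})$ to $e^{tA_0}$. The same holds for the estimated chain, with $\hat\theta\sim\lambda^{-J}\theta$. At $t=1/\theta$ we obtain
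\[
\lim_{\alpha\to\infty}\big(\muhat(t)-\mu(t)\big)=K\big(\exp(-\lambda^{-J})-e^{-1}\big).
\]
The ratio of this limit to the right side of \eqref{eq:const} tends to $1$ as $\delta\to0$.

\medskip
\textit{With recovery, \eqref{eq:H} alone is not enough.}
Let $K=2$, $s=0$ and $r_2=0$. In one round, $q_0=1$ for a unit of time, then $r_1=1$ for time $T$, then $q_1=1$ for a unit of time. In each phase the other rates are zero. Let $\qhat=q$ and $\rhat=r/\lambda$.

From state $0$ or $1$, one round leads to state $2$ with probability at most $e^{-T}$ under the true rates. Under the estimated rates this probability is at least $(1-e^{-1})^2e^{-T/\lambda}$. The true chain ends a round in state $1$ with probability at most $e^{-T}$. After $\lceil e^{T/\sqrt\lambda}\rceil$ rounds we therefore have $\mu\to0$ and $\muhat\to2$ as $T\to\infty$, however small $\delta$ is.

\section{Concluding remarks}

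Without recovery, the Fokker-Planck prediction is stable uniformly in time. Its worst error is given exactly by the recursion \eqref{eq:W}, and small relative errors in the rates are amplified by $c_*\sqrt K+O(1)$ in the worst case. With recovery, stability uniform in time persists for increasing solutions and for constant estimates. The amplification is then linear in $K$, measured relative to $\mu(t)$ in the first case and to $K$ in the second.

Two questions remain open. The constant $R_n(\delta)$ is optimal among all propagation models, which is the class addressed by the estimate of \cite{CYZZ}. Within the exponential model we have shown only that its order is optimal for $\delta\sqrt n\le1$, and the best constant there may be smaller. Also, our results take the accuracy of the rates as given, as does \eqref{eq:old}. It would be useful to identify networks on which the estimators of \cite{CYZZ} provably satisfy \eqref{eq:H} with a small $\delta$.

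\section*{Appendix}

\begin{proposition}\label{prop:kappa}
For every $n\ge1$, $\ \max\{1,\,c_*\sqrt n-2\}\le\kappa_n\le c_*\sqrt n+5/3$.
\end{proposition}

\begin{proof}
Taking $A_1=\{X_1<\eta\}$ with $\eta\to0$, and the other events empty, gives $\kappa_n\ge1$. Write $c=c_*$.

\emph{Step 1: two test functions.} Let $Z$ be standard normal, and put
\[
h_2=\ex(Z+c)_+^2=(1+c^2)\Phi(c)+c\varphi(c)=1.24\ldots
\]
By \eqref{eq:cstar}, $\ex(Z+c)_+^3=(c^3+3c)\Phi(c)+(c^2+2)\varphi(c)=3ch_2$. For $x\in\mathbb R$ and $T\ge0$ define
\[
f(x,T)=xT+\frac{1}{3h_2}\ex(\sqrt TZ-x)_+^3,\qquad g(x,T)=f(x,T)\,\mathbf 1\{x>-c\sqrt T\}.
\]
Direct differentiation gives
\[
f_T=x+\tfrac12f_{xx},\qquad f_{xx}\ge0,\qquad -2\le f_{xxx}\le0 .
\]
On the curve $x=-c\sqrt T$, the two moment formulas give $f=f_x=0$. Differentiating along the curve gives $f_T=0$, and hence $f_{xx}=2c\sqrt T$ there. It follows that $f\ge g\ge0$ and that $g$ is $C^1$. For $y\ge0$, Taylor's formula gives
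\begin{equation}\label{eq:taylor}
f(-c\sqrt T+y,T)\ge c\sqrt T\,y^2-y^3/3,\qquad f(-c\sqrt T-y,T)\le c\sqrt T\,y^2+y^3/3 .
\end{equation}

\emph{Step 2: one-step inequalities.} We claim that
\begin{equation}\label{eq:onestep}
x+\ex f(x+M_1,T)\ge f(x,T+1),\qquad x-\tfrac23+\ex g(x+M_1,T)\le g(x,T+1).
\end{equation}
The variable $M_1=1-X_1$ has the law of $\xi_1$, where $u-\xi_u$ is the standard gamma process. The process $\xi$ has mean zero, paths of finite variation, and generator
\[
\mathcal Lh(x)=\int_0^\infty\big[h(x-y)-h(x)+yh'(x)\big]\frac{e^{-y}}y\diff y
=\int_0^\infty\!\!\int_0^y(y-v)h''(x-v)\diff v\,\frac{e^{-y}}y\diff y .
\]
The second form is valid when $h'$ is absolutely continuous.

Since $f_{xx}(x-v,T)\ge f_{xx}(x,T)$, we have $\mathcal Lf\ge\frac12f_{xx}=f_T-x$. For $x>-c\sqrt T$ we use
\[
g_{xx}(x-v,T)\le f_{xx}(x-v,T)\le f_{xx}(x,T)+2v,
\]
which gives $\mathcal Lg\le\frac12f_{xx}+\frac23=g_T-x+\frac23$. For $x\le-c\sqrt T$ we have $\mathcal Lg=g_T=0$ and $x\le0$, so again $\mathcal Lg\le g_T-x+\frac23$.

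Both $f$ and $g$ are $C^1$ with derivatives of polynomial growth. So for $h=f$ and $h=g$, Dynkin's formula gives
\[
\ex h(x+\xi_1,T)-h(x,T+1)=\ex\int_0^1(\mathcal Lh-h_T)(x+\xi_u,T+1-u)\diff u .
\]
Since $\ex\xi_u=0$, this proves \eqref{eq:onestep}.

\emph{Step 3: the upper bound.} Take an admissible sequence, let $A_{n+1}=\emptyset$, and put $Y_j=M_j-1-c\sqrt n$. By \eqref{eq:onestep}, $g\ge0$ and $A_{j+1}\subseteq A_j$,
\[
\ex[Y_j-\tfrac23;A_j]\le\ex[g(Y_j,n-j+1);A_j]-\ex[g(Y_{j+1},n-j);A_{j+1}].
\]
Summed over $1\le j\le n$, the right side telescopes to $\ex[g(Y_1,n);A_1]$. This is zero because $Y_1\le-c\sqrt n$. Hence $\kappa_n\le c\sqrt n+5/3$.

\emph{Step 4: the lower bound.} Since $\kappa_n\ge1$, we may assume $c\sqrt n\ge3$. Now put $Y_j=M_j+2-c\sqrt n$ and
\[
A_j=\{Y_i>-c\sqrt{n-i+1}\text{ for all }i\le j\},\qquad 1\le j\le n+1 .
\]
Apply the first inequality of \eqref{eq:onestep} on each $A_j$ and sum. Since $f(x,0)=0$ for $x>0$, we obtain
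\begin{equation}\label{eq:lower}
\sum_{j=1}^n\ex[Y_j;A_j]\ge\ex[f(Y_1,n);A_1]-\sum_{j=1}^n\ex[f(Y_{j+1},n-j);A_j\setminus A_{j+1}].
\end{equation}
The variable $y=(3-X_1)_+$ satisfies $y\le3$ and $\ex y\ge2$. By \eqref{eq:taylor}, the first term on the right of \eqref{eq:lower} is at least $(c\sqrt n-1)\ex y^2\ge4(c\sqrt n-1)$.

On $A_j$ we have $Y_j+1>-c\sqrt{n-j}$, because $c<1$. By lack of memory, given $A_j\setminus A_{j+1}$, the undershoot $-c\sqrt{n-j}-Y_{j+1}$ is exponential of mean one. These events are disjoint, so by \eqref{eq:taylor} the last sum in \eqref{eq:lower} is at most $2c\sqrt n+2$. Thus $\sum_j\ex[Y_j;A_j]\ge2c\sqrt n-6\ge0$, which gives $\kappa_n\ge c\sqrt n-2$.
\end{proof}

\end{document}
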